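# Regulated State Synchronization of Non-introspective Agents under Arbitrarily Large Unknown Input Delays: Exact Solvability by Scale-Free Linear Time-Varying Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical linear agents that measure only a weighted sum of relative outputs and have unknown, nonuniform, constant input delays. They must follow an exosystem over an unknown, fixed, weighted directed graph through which the exosystem reaches every agent. The known scale-free design needs a delay bound satisfying $\bar\tau\omega_{\max}<\pi/2$, a measurement of the delayed input, and an additional information exchange. We remove all three requirements. A single linear time-varying protocol synchronizes all such networks, for all delays and all constant clock offsets, if and only if the agents are stabilizable, detectable and have no eigenvalue in the open right half plane. Unless the agents are already stable, the achievable convergence rates are exactly the subexponential ones. Our protocol has fixed order and gains that grow with time, and it assumes an exact model and noise-free measurements. We also show that a switching protocol achieves exponential convergence, in the absence of noise, for every stabilizable and detectable agent model of known dimensions.

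## 1 Introduction

A protocol for a multi-agent system (MAS) is *scale-free* if it is designed without knowledge of the network and works for any number of agents and any admissible graph. This is a strong demand. Standard high-order consensus protocols, for example, can lose stability as the network grows [1]. It is hardest to meet for *non-introspective* agents, which have no measurement of their own state.

Input delays add to the difficulty. The delay-tolerant designs in [2, 3] use information about the network. Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [4] gave a scale-free design for non-introspective agents with eigenvalues in the closed left half plane; see [5] for discrete time. It has three requirements. The delays must have a known bound $\bar\tau$ with $\bar\tau\omega_{\max}<\pi/2$, where $\omega_{\max}$ is the largest undamped frequency of an agent. Each protocol must be fed the delayed input $u_i(t-\tau_i)$. Finally, the protocols must exchange internal variables. In [6] the given bound may be arbitrarily large, but the agents are introspective and the last two requirements remain. The recent adaptive design without information exchange in [7] treats delay-free minimum-phase agents of relative degree one.

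For a single plant, an undamped oscillation limits the delay that time-invariant control can tolerate [8]. Periodic controllers can tolerate any prescribed delay bound [9, 10], and time-varying low gain needs no bound if the marginal poles are at the origin [11]. In a network, however, one measurement mixes the responses of several agents with unknown weights. Each delay rotates the oscillatory modes by a different unknown angle, so even the direction of control is unknown.

In this paper, each protocol receives only its own relative measurement. It has no delay bound, no access to the delayed input and no information exchange. The agents' clocks run at the same rate but may have unknown offsets. For fixed graphs, constant delays and noise-free measurements, we prove the following.

- A linear scale-free protocol exists exactly when the agents satisfy the standing assumption of [4]. No condition relates the delays to the agent dynamics (Theorems 1 and 2).
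- If the agents satisfy that assumption and are not already stable, a linear protocol can make the error $O(e^{-\varphi(t)})$ on all networks exactly when $\varphi(t)/t\to0$ (Theorems 1 and 2).
- These limits are due to linearity. One switching protocol synchronizes all stabilizable and detectable agents of given dimensions exponentially (Theorem 3).

The main idea is as follows. Pulses that leave the agents' states unchanged let the network multiply a vector by a matrix $M(s)$, which contains the Laplacian and the delays at a chosen frequency $s$. Near $s=0$ the delays are harmless, and a simple iteration inverts $M(s)$. Moreover, $M(s)^{-1}$ is an entire function of $s$. The inverses near zero can therefore be extrapolated to the eigenvalues of the agent, where the delays do matter. No delay or weight is ever identified.

Several ingredients are classical. Signalling through the plant and time-varying decentralized feedback go back to [12, 13], and generalized holds to [14]. The converse uses standard potential theory [15]. The switching protocol follows the exhaustive search of [16, 17], and it uses annihilating polynomials as in finite-time consensus [18].

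### Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\otimes$ for the Kronecker product and $W^+$ for the pseudoinverse. A symbol without an agent index denotes the stacked vector. The letter $K$ denotes constants that may depend on the agent model, network, delays, clock offsets and initial data. They never depend on time or on the level $k$ introduced below.

A weighted graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is an *in-neighbor* of $i$. The Laplacian $L$ has entries $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$.

## 2 Problem formulation

The agents and the exosystem are

$$
\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r, \tag{1}
$$

for $t\ge0$, with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^q$. The delays $\tau_i\ge0$ are arbitrary unknown constants.

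**Assumption 1.**

(i) $(A,B)$ is stabilizable and $(C,A)$ is detectable.

(ii) $A$ has no eigenvalue with positive real part.

Let $\mathcal C$ be a nonempty set of agents, with $\iota_i=1$ for $i\in\mathcal C$ and $\iota_i=0$ otherwise. Put $\tilde x_i=x_i-x_r$ and $\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}\{\iota_i\}$. Agent $i$ measures

$$
\bar\zeta_i=\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r)=\sum_j\bar\ell_{ij}C\tilde x_j. \tag{2}
$$

**Definition 1.** $\mathbb G^N_{\mathcal C}$ is the set of weighted graphs on $N$ nodes in which every node can be reached from $\mathcal C$.

For these graphs, all eigenvalues of $\bar L$ have positive real part [4].

Agent $i$ starts its protocol and its clock at an unknown time $\sigma_i\ge0$. On $[-\tau_i,\sigma_i)$ its input is an arbitrary bounded measurable function. In the agent's *local time*, its measurement and input are

$$
z_i(t)=\bar\zeta_i(t+\sigma_i),\qquad v_i(t)=u_i(t+\sigma_i).
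$$

**Definition 2.** A *protocol* is a causal map $\mathcal K$ from continuous signals on $[0,\infty)$ to locally bounded measurable signals. Every agent uses the same map, $v_i=\mathcal Kz_i$. The protocol is *linear* if $\mathcal K$ is linear.

**Problem 1.** Find a protocol such that $\tilde x_i(t)\to0$ for all $i$. This must hold for every $N$, every $\mathcal C$, every graph in $\mathbb G^N_{\mathcal C}$, all $\tau_i,\sigma_i\ge0$ and all initial data.

Our converse covers all linear protocols. The linear protocols that we construct have the sampled-data form

$$
\begin{aligned}
x_{c,i}[l+1]&=A_{c,l}\,x_{c,i}[l]+\int_{b_l}^{b_{l+1}}B_c(t)z_i(t)\,dt,\qquad x_{c,i}[0]=0,\\
v_i(t)&=F_c(t)\,x_{c,i}[l],\qquad b_l\le t<b_{l+1}.
\end{aligned}\tag{3}
$$

Between sampling instants, $x_{c,i}(t)$ denotes $x_{c,i}[l]$.

## 3 Protocol Design

### 3.1 Three operations on the network

Define

$$
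p_i(t)=\sum_j\bar\ell_{ij}\tilde x_j(t+\sigma_i),\qquad d_{ij}=\tau_j+\sigma_j-\sigma_i,\qquad d=\max_{i,j}|d_{ij}|.
$$

Then (1) and (2) give

$$
\dot p_i(t)=Ap_i(t)+\sum_j\bar\ell_{ij}Bv_j(t-d_{ij}),\qquad z_i=Cp_i. \tag{4}
$$

Some $d_{ij}$ may be negative, because (4) compares different clocks. With $\bar L^{-1}=[g_{ij}]$, the errors are recovered from

$$
\tilde x_i(t)=\sum_jg_{ij}\,p_j(t-\sigma_j). \tag{5}
$$

Suppose Assumption 1(i) holds. Choose a basis in which $A=\operatorname{diag}\{A_0,A_1\}$, where $A_1$ is Hurwitz and $A_0\in\mathbb R^{n_0\times n_0}$ has its eigenvalues in the closed right half plane. If $n_0=0$, the zero input solves Problem 1, so let $n_0\ge1$. Put $\Pi=(I\ \ 0)$ and $B_0=\Pi B$. Then $(A_0,B_0)$ is controllable, and the unobservable subspace of $(C,A)$ lies in $\ker\Pi$.

Introduce the matrices

$$
M(s)=\big[\bar\ell_{ij}e^{-sd_{ij}}\big],\qquad \mathcal M=\big[\bar\ell_{ij}e^{-A_0d_{ij}}\big].
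$$

The difference $d_{jl}-d_{il}=\sigma_i-\sigma_j$ does not depend on $l$. Direct multiplication therefore gives

$$
M(s)^{-1}=\big[g_{ij}e^{sd_{ji}}\big],\qquad \mathcal M^{-1}=\big[g_{ij}e^{A_0d_{ji}}\big]. \tag{6}
$$

We need two input shapes. The first is

$$
F(t)=B_0^{\mathrm T}e^{-A_0^{\mathrm T}t}\Big(\int_0^1e^{-A_0t'}B_0B_0^{\mathrm T}e^{-A_0^{\mathrm T}t'}dt'\Big)^{-1},
$$

which satisfies $\int_0^1e^{-A_0t}B_0F(t)\,dt=I$.

For the second, choose real vectors $\eta_u,\eta_y$ with $\eta_y^{\mathrm T}C(sI-A)^{-1}B\eta_u\not\equiv0$. They exist because the modes of $A_0$ are controllable and observable. Take a nonzero smooth real function $\psi$ with compact support in $(0,1)$. With $D=d/dt$, set

$$
U=\det(DI-A)\,\eta_u\psi,\qquad X=\operatorname{adj}(DI-A)\,B\eta_u\psi.
$$

Then $\dot X=AX+BU$, and both $U$ and $X$ vanish outside $(0,1)$. The function

$$
\gamma(s)=\int_0^1e^{-st}\eta_y^{\mathrm T}CX(t)\,dt=\eta_y^{\mathrm T}C\operatorname{adj}(sI-A)B\eta_u\int_0^1e^{-st}\psi(t)\,dt
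$$

is entire and not identically zero. Fix $s_*>0$ such that $\gamma$ has no zero in $(0,s_*]$.

A *slot of level $k$* is an interval $[b,b+h_k)$ of local time, with $h_k=2k+2$. Its *pulse window* is $[b+k+1,b+k+2)$. In the operations below, the input vanishes outside the pulse window. If $k\ge d$, an input in this window enters (4) only during $[b+1,b+h_k]$. It thus reaches every agent within the same slot, and after the slot's first time unit.

From the first time unit, agent $i$ can form

$$
\hat p_i=W_o^+\int_0^1e^{A^{\mathrm T}t}C^{\mathrm T}z_i(b+t)\,dt,\qquad W_o=\int_0^1e^{A^{\mathrm T}t}C^{\mathrm T}Ce^{At}dt.
$$

Fix a reference time $\theta\le b$ and write $\bar p_i(t)=e^{-A_0(t-\theta)}\Pi p_i(t)$. Each of the following operations takes one slot.

- **Read.** Send nothing, and compute $e^{-A_0(b-\theta)}\Pi\hat p_i$.
- **Push** $w_i\in\mathbb R^{n_0}$. Send $v_i(b+k+1+t)=F(t)e^{A_0(b+k+1-\theta)}w_i$ for $0\le t<1$.
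- **Probe** $w_i\in\mathbb R$ at $s\in(0,s_*]$. Send $v_i(b+k+1+t)=U(t)w_i$ for $0\le t<1$, and compute

$$
\frac{e^{s(k+1)}}{\gamma(s)}\int_0^{h_k}e^{-st}\eta_y^{\mathrm T}\big(z_i(b+t)-Ce^{At}\hat p_i\big)\,dt. \tag{7}
$$

**Lemma 1.** *Suppose all agents perform the same operation in a slot of level $k\ge d$, and no input sent outside the slot enters (4) during it. Then:*

1. *A read returns $\bar p_i(b)$ and leaves $\bar p$ unchanged.*
2. *A push gives $\bar p(b+h_k)=\bar p(b)+\mathcal Mw$.*
3. *A probe returns $(M(s)w)_i$ and gives $\bar p(b+h_k)=\bar p(b)$.*

*Proof.* No input acts on $[b,b+1]$, so $\hat p_i=W_o^+W_op_i(b)$. Hence $\hat p_i-p_i(b)$ is unobservable. This gives $\Pi\hat p_i=\Pi p_i(b)$ and $Ce^{At}\hat p_i=Ce^{At}p_i(b)$, and part 1 follows.

For a push, variation of constants in (4) shows that $\bar p_i$ changes by $\sum_j\bar\ell_{ij}e^{-A_0d_{ij}}w_j$. For a probe,

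$$
p_i(b+t)=e^{At}p_i(b)+\sum_j\bar\ell_{ij}X(t-k-1-d_{ij})w_j.
$$

The sum vanishes at $t=h_k$. Substituting in (7) gives $\sum_j\bar\ell_{ij}e^{-sd_{ij}}w_j$. ∎

### 3.2 Linear protocol

For $k\ge1$, let $s_l=s_*l/k^2$ for $l=1,\dots,k$. The corresponding Lagrange polynomials are

$$
\Lambda_l(s)=\prod_{l'\ne l}\frac{s-s_{l'}}{s_l-s_{l'}}.
$$

Agent $i$ keeps three vectors $r_i,w_i,o_i\in\mathbb R^{n_0}$, initially zero. A *cycle of level $k$* uses slots of level $k$ and takes its own starting time as $\theta$. It consists of three parts.

1. Read, and store the result in $r_i$.
2. For $l=1,\dots,k$, set $w_i=0$ and repeat $k^3$ times the update
$$
w_i\leftarrow w_i+\tfrac1k\Big(r_i-\big((M(s_l)\otimes I)w\big)_i\Big). \tag{8}
$$
Each update uses $n_0$ probes at $s_l$, one per coordinate. After the $k^3$ updates, set $o_i\leftarrow o_i+\Lambda_l(A_0)w_i$.
3. Push $-o_i$, and clear the three vectors.

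The cycle has length $H_k=(n_0k^4+2)h_k$. It has the form (3), with the slot boundaries as sampling instants.

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(t)/t\to0$. Replacing $\varphi$ by the least concave majorant of $\varphi(t)+\sqrt t$, we may assume that it is also concave and unbounded. Choose $0=T_1<T_2<\cdots$ such that $T_{k+1}-T_k$ is a multiple of $H_k$ and

$$
t/H_k\ge k^2+\varphi(t)\qquad\text{for all }t\ge T_k,\ k\ge2. \tag{9}
$$

The protocol repeats the cycle of level $k$ throughout $[T_k,T_{k+1})$. It depends only on $(A,B,C)$ and $\varphi$.

**Theorem 1.** *Let Assumption 1 hold, and let $\varphi$ be nonnegative and nondecreasing with $\varphi(t)/t\to0$. Then the above linear protocol, of order $3n_0\le3n$, solves Problem 1. For every admissible network, all delays, all clock offsets and all initial data,*

$$
|\tilde x_i(t)|+|v_i(t)|+|x_{c,i}(t)|=O\big(e^{-\varphi(t)}\big).
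$$

The proof rests on the following lemma.

**Lemma 2.** *Define*

$$
Y_k=\sum_{l=1}^k\Big[I-\big(I-\tfrac1kM(s_l)\big)^{k^3}\Big]M(s_l)^{-1}\otimes\Lambda_l(A_0).
$$

*For all sufficiently large $k$, the powers of $I-M(s_l)/k$ are bounded by $K$ in norm, $\|\Lambda_l(A_0)\|\le(Kk^2)^k$, and*

$$
\|Y_k-\mathcal M^{-1}\|\le K^k/k!. \tag{10}
$$

*Proof.* The bound on $\Lambda_l(A_0)$ follows from $|s_l-s_{l'}|\ge s_*/k^2$.

Since $-\bar L$ is Hurwitz, there is $P>0$ with $P\bar L+\bar L^{\mathrm T}P>0$. We have $M(0)=\bar L$. By continuity, there is $\mu>0$ such that, for all small real $s$,

$$
PM(s)+M(s)^{\mathrm T}P\ge3\mu P,\qquad M(s)^{\mathrm T}PM(s)\le KP.
$$

All nodes satisfy $s_l\le s_*/k$. For large $k$ we therefore have

$$
\big(I-\tfrac1kM(s_l)\big)^{\mathrm T}P\big(I-\tfrac1kM(s_l)\big)\le\big(1-\tfrac{2\mu}k\big)P.
$$

So all powers are bounded, and the power $k^3$ has norm at most $Ke^{-\mu k^2}$. It follows that

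$$
\Big\|Y_k-\sum_lM(s_l)^{-1}\otimes\Lambda_l(A_0)\Big\|\le Kk(Kk^2)^ke^{-\mu k^2}\le\frac1{k!} \tag{11}
$$

for large $k$.

By (6), block $(i,j)$ of the sum in (11) is $g_{ij}\sum_le^{s_ld_{ji}}\Lambda_l(A_0)$. Let $\varrho=\|A_0\|+s_*+1$ and $|\delta|\le d$. For complex $s$ with $|s|\le\varrho$, the Hermite–Genocchi formula for the interpolation remainder gives

$$
\Big|e^{s\delta}-\sum_le^{s_l\delta}\Lambda_l(s)\Big|\le\prod_l|s-s_l|\cdot\frac{d^ke^{\varrho d}}{k!}\le\frac{(2\varrho d)^ke^{\varrho d}}{k!}.
$$

By Cauchy's formula on $|s|=\varrho$, the same bound holds up to a factor $\varrho$ when $s$ is replaced by $A_0$. Thus the block differs from $g_{ij}e^{A_0d_{ji}}$ by at most $K^k/k!$. Together with (6) and (11), this proves (10). ∎

*Proof of Theorem 1.*

**Step 1: One cycle.** Once $k\ge d$, all inputs are received within their own slots. The initial inputs and those of the earlier levels stop entering (4) after a finite time. Hence Lemma 1 applies to every slot of every sufficiently high level.

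Consider a cycle of such a level, starting at $\theta$. The read gives $r=(I\otimes\Pi)p(\theta)$, and the probes leave $\bar p$ unchanged. Summing the geometric series generated by (8) shows that $o=Y_kr$ at the end of part 2. After the push,

$$
(I\otimes\Pi)p(\theta+H_k)=(I\otimes e^{A_0H_k})(I-\mathcal MY_k)(I\otimes\Pi)p(\theta). \tag{12}
$$

By Assumption 1(ii), $\|e^{A_0t}\|\le K(1+|t|)^{n_0}$. Since $H_k=O(k^5)$, the norm $\|e^{A_0H_k}\|$ grows only polynomially in $k$. By (10), the matrix in (12) has norm at most $e^{-1}$ for all large $k$.

Within the cycle, Lemma 2 gives $|w|\le K|r|$ and $|o|\le Kk(Kk^2)^k|r|$. The inputs and the vectors $\Pi p_i$ are bounded by these quantities and $|r|$, times a polynomial in $k$. For large $k$, therefore,

$$
|\Pi p_i(t)|+|v_i(t)|+|x_{c,i}(t)|\le e^{k^2}\,|(I\otimes\Pi)p(\theta)|,\qquad\theta\le t<\theta+H_k. \tag{13}
$$

**Step 2: All cycles.** Let $T_k\le t<T_{k+1}$. At least $t/H_k-1$ cycles have been completed by time $t$. All but a fixed finite number of them contract by $e^{-1}$. By (13) and (9),

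$$
|\Pi p_i(t)|+|v_i(t)|+|x_{c,i}(t)|\le Ke^{k^2-t/H_k}\le Ke^{-\varphi(t)}.
$$

The function $\varphi$ is nonnegative, concave and $o(t)$. So for every $\varepsilon>0$ there is $K_\varepsilon$ with

$$
\varphi(t)-\varphi(t')\le\varphi(t-t')\le\varepsilon(t-t')+K_\varepsilon,\qquad t\ge t'\ge0.
$$

Hence the bound $O(e^{-\varphi(t)})$ is preserved by fixed time shifts and by convolution with $e^{A_1t}$. By (4) it holds for all components of $p_i$, and by (5) it holds for $\tilde x_i$. ∎

If coarse bounds on the network are known, the level can be held fixed.

**Corollary 1.** *Let Assumption 1 hold. Fix upper bounds on $N$, $\tau_i$ and $\sigma_i$, and positive lower and upper bounds on the nonzero weights. For every sufficiently large $k$, repeating the cycle of level $k$ gives a periodic linear protocol that synchronizes all these networks exponentially. Bounded additive state disturbances and bounded measurement noise then cause bounded errors.*

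*Proof.* The constants in Lemma 2 can be chosen uniformly in a neighborhood of each $(\bar L,[d_{ij}])$, and the family is compact. So for large $k$ the matrix in (12) is a contraction for the whole family. From the second cycle on, the map $p(\theta)\mapsto p(\theta+H_k)$ is block triangular. Its diagonal blocks are this contraction and $I\otimes e^{A_1H_k}$, so it is Schur stable. Bounded disturbances and noise add a bounded term in each cycle. ∎

### 3.3 Limits of linear protocols

Two agents suffice for the converse. Fix $\tau>0$. Let $\mathcal N_\lambda$ be the network with $N=2$, $\mathcal C=\{1\}$, $a_{21}=\lambda>0$, $a_{12}=0$, $\tau_1=\tau_2=\tau$ and $\sigma_1=\sigma_2=0$.

**Theorem 2.** *Suppose a linear protocol achieves regulated state synchronization on $\mathcal N_\lambda$ for every $\lambda>0$ and all initial data. Then Assumption 1 holds.*

*If moreover $A$ is not Hurwitz, there are initial data with the following property. Whenever $\varphi\ge0$ and $\tilde x_2(t)=O(e^{-\varphi(t)})$ for a set of $\lambda$ of positive measure, we have $\varphi(t)/t\to0$. In particular, convergence fails to be exponential for almost every $\lambda$.*

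The protocol here may be time-varying, infinite-dimensional and designed with knowledge of $\tau$. We need a lemma on polynomials.

**Lemma 3.** *For $t\ge1$, let $f_t$ be a complex polynomial with $f_t(0)=1$ and degree at most $t/\tau$. Suppose $\sup_t|f_t(\lambda)|<\infty$ for every $\lambda>0$. If $\varphi\ge0$ and $f_t(\lambda)=O(e^{-\varphi(t)})$ for all $\lambda$ in a set $E\subset(0,\infty)$ of positive measure, then $\varphi(t)/t\to0$.*

*Proof.* Put $G_t(x)=f_t(x^2)$. These polynomials are bounded in $t$ at each real $x$. By Baire's theorem, they are uniformly bounded on some interval.

Bernstein's lemma [15] says that a polynomial of degree at most $J$, bounded by $1$ on $[-1,1]$, is bounded by $(2|x|)^J$ for real $|x|\ge1$. After rescaling the interval, we obtain a constant $K$ with

$$
t^{-1}\log|G_t(x)|\le K\log(2+|x|),\qquad x\in\mathbb R,\ t\ge1. \tag{14}
$$

Average the half-plane Poisson kernels over the unit circle:

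$$
\nu(x)=\frac1{2\pi}\int_0^{2\pi}\frac{|\sin\alpha|}{\pi\,|x-e^{\mathrm j\alpha}|^2}\,d\alpha,\qquad\mathrm j=\sqrt{-1}.
$$

This is a positive probability density on $\mathbb R$, and it is $O(x^{-2})$ at infinity. So the right side of (14) is integrable against $\nu$. Jensen's inequality on the disc, followed by the Poisson inequality in each half plane, gives

$$
0=\log|G_t(0)|\le\frac1{2\pi}\int_0^{2\pi}\log|G_t(e^{\mathrm j\alpha})|\,d\alpha\le\int_{\mathbb R}\log|G_t(x)|\,\nu(x)\,dx. \tag{15}
$$

Suppose $\varphi(t)\ge ct$ along a sequence $t\to\infty$, with $c>0$. Along that sequence, $\limsup t^{-1}\log|G_t(x)|$ is at most $0$ for all real $x$, and at most $-c$ when $x^2\in E$. Divide (15) by $t$ and apply the reverse Fatou lemma, using (14). This gives

$$
0\le-c\int_{\{x:\,x^2\in E\}}\nu(x)\,dx<0,
$$

a contradiction. ∎

*Proof of Theorem 2.* Take $\tilde x_1(0)=0$, $\tilde x_2(0)=\xi$ and zero initial inputs. By linearity and causality, $\tilde x_1\equiv0$, so $z_2=\lambda C\tilde x_2$.

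An uncontrollable mode of $\tilde x_2$ evolves freely. If $\xi$ is unobservable, then $z_2$ and $v_2$ vanish and $\tilde x_2(t)=e^{At}\xi$. Hence Assumption 1(i) is necessary.

For general $\xi$ we have $\tilde x_2=e^{A\cdot}\xi+\lambda\mathcal T\tilde x_2$, where

$$
(\mathcal Tx)(t)=\int_\tau^{\max\{t,\tau\}}e^{A(t-t')}B\,(\mathcal KCx)(t'-\tau)\,dt'.
$$

The operator $\mathcal T$ is linear. By causality, $\mathcal T^lx$ vanishes on $[0,l\tau]$ for every $x$ and every $l\ge1$. Therefore

$$
\tilde x_2(t)=\sum_{l\le t/\tau}\lambda^l\,(\mathcal T^le^{A\cdot}\xi)(t),
$$

which is a polynomial in $\lambda$ of degree at most $t/\tau$.

Let $\omega$ be an eigenvalue of $A$ with $\operatorname{Re}\omega\ge0$. Choose a left eigenvector $\eta^*$ and a real $\xi$ with $\eta^*\xi=1$. The polynomials $f_t(\lambda)=e^{-\omega t}\eta^*\tilde x_2(t)$ satisfy the hypotheses of Lemma 3, and they are $O(e^{-t\operatorname{Re}\omega})$ for every $\lambda>0$. The lemma forces $\operatorname{Re}\omega=0$, which proves Assumption 1(ii).

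The same lemma now gives the claim about $\varphi$. For the last claim, take $\varphi(t)=t/l$ for $l=1,2,\dots$ and unite the resulting null sets. ∎

**Remark 1.** Theorems 1 and 2 show that Problem 1 has a linear solution if and only if Assumption 1 holds. If in addition $A$ is not Hurwitz, a nonnegative nondecreasing $\varphi$ is achievable on all networks if and only if $\varphi(t)=o(t)$.

In this case time variation cannot be avoided. A finite-dimensional time-invariant protocol gives a retarded time-invariant closed loop, in which every output that tends to zero does so exponentially. The protocols of [4] escape this conclusion through their additional information exchange.

### 3.4 Switching protocol

We now drop linearity, Assumption 1(ii) and knowledge of the agent model. Fix $n,m,q$ and a rate $\beta\ge0$.

A *candidate* is a periodic protocol (3) of order $n$ with the following properties:

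- Its sampling intervals are slots of one fixed level, and its input vanishes outside the pulse windows.
- Its state is reset to zero at the end of each period.
- The matrices $A_{c,l}$ are rational, and $B_c,F_c$ are step functions with rational values and breakpoints.

There are countably many candidates. Fix a list in which every candidate occupies arbitrarily long runs of consecutive positions. Each agent keeps a counter, initially zero, that points into this list.

Agents that influence one another must switch together. To arrange this, divide local time into consecutive *calls*. Call $k$ is an interval $[R_k,R_{k+1})$ made of $k+1$ slots of level $k$, with $R_1=0$. Put

$$
E_k=e^{kR_{k+1}},\qquad\Theta_0=1,\qquad\Theta_k=\Theta_{k-1}E_k^{2k+3}.
$$

Let $U_*(t)$ be the $j$th unit vector of $\mathbb R^m$ on $[(j-1)/m,j/m)$, for $j=1,\dots,m$, and zero elsewhere.

An agent is either *running* a candidate or *halted*, and initially it is halted. A halted agent sends nothing except the alarm pulses in rule 2.

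1. At the start of call $k$, every halted agent becomes *alerted*.
2. In slot $l\le k$ of the call, each agent alerted before that slot sends $\Theta_{k-1}E_k^{2l}U_*$ in the pulse window. Any other agent halts and becomes alerted if $|z_i|$ exceeds $\Theta_{k-1}E_k^{2l-1}$ during the slot. In the last slot there are no alarm pulses and no new alerts.
3. At $R_{k+1}$, before rule 1 is applied again, each alerted agent *restarts*. It ceases to be alerted, increases its counter by one, and starts the corresponding candidate from zero.
4. An agent last restarted at $R_{k+1}$ halts as soon as $|z_i|+|v_i|+|x_{c,i}|$ would exceed $\Theta_ke^{-(\beta+1/k)t}$.

Only finitely many events occur in a bounded time interval, so the closed loop is well defined.

**Theorem 3.** *Let $(A,B,C)$ have dimensions $n,m,q$, with $(A+\beta I,B)$ stabilizable and $(C,A+\beta I)$ detectable. Then the switching protocol solves Problem 1. Every agent restarts only finitely often, and*

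$$
|\tilde x_i(t)|+|u_i(t)|=O(e^{-\beta't})
$$

*for some $\beta'>\beta$, which may depend on the model, the network, the delays, the offsets and the initial data.*

With $\beta=0$, this covers all agents satisfying Assumption 1(i), which is necessary. For controllable and observable agents, $\beta$ can be arbitrary. We first show that a suitable candidate exists.

**Lemma 4.** *Under the hypotheses of Theorem 3, let $S$ be a strongly connected component of the graph. There are a candidate of level at least $d$, a number $\beta_S>\beta$ and a constant $K$ with the following property.*

*Suppose all agents in $S$ have zero input on $[T-d,T)$ and run this candidate from local time $T$ on. Suppose their in-neighbors outside $S$ satisfy $|v_j(t)|\le We^{-\beta't}$ for $t\ge T-d$, where $\beta<\beta'\le\beta_S$. Then, with $K$ independent of $T$ and $W$,*

$$
|z_i(t)|+|v_i(t)|+|x_{c,i}(t)|\le K\big(e^{\beta'T}|p_S(T)|+W\big)e^{-\beta't},\qquad i\in S,\ t\ge T. \tag{16}
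$$

*Proof.* Split $A$ as in Section 3.1, but place in $A_0$ the eigenvalues with real part at least $-\beta$. Parts 1 and 2 of Lemma 1 remain valid. First set the outside inputs to zero.

The principal submatrix $\bar L_S$ is a diagonal block in a block triangular form of $\bar L$, so it is invertible. As in (6), the corresponding submatrix $\mathcal M_S$ is invertible too. Its characteristic polynomial, normalized to equal $1$ at zero, is a product of real factors $1+\alpha s+\alpha's^2$.

For each factor, perform four operations: read $r$; push $r$; read $r'=r+\mathcal M_Sr$; push $(\alpha-1)r+\alpha'(r'-r)$. They need one stored vector per agent, and they multiply $\bar p_S$ by $I+\alpha\mathcal M_S+\alpha'\mathcal M_S^2$. By the Cayley–Hamilton theorem, $\bar p_S=0$ after all factors have been used. If $n_0=0$, use the zero protocol instead.

Repeat this procedure with its period $H$, clearing the state each time. The period map $\Phi$ acting on $p_S$ is block triangular, with diagonal blocks $0$ and $I\otimes e^{A_1H}$. Its spectral radius is therefore below $e^{-\beta H}$.

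The map $\Phi$ depends continuously on the matrices $A_{c,l}$, and on $B_c,F_c$ in the supremum norm. Rational approximation thus gives a candidate for which the spectral radius is below $e^{-\beta_SH}$, for some $\beta_S>\beta$. Outside inputs add a term of size at most $KWe^{-\beta't}$ in the period starting at $t$. Summing the geometric series gives (16). ∎

*Proof of Theorem 3.* Suppose first that $C(sI-A)^{-1}B\equiv0$. Then $A+\beta I$ is Hurwitz, and $z_i$ decays at a rate greater than $\beta$ whatever the inputs are. An agent that restarts late enough with the zero candidate never halts again. So restarts are finite, and Step 3 below applies.

Now suppose the transfer matrix is nonzero. We show that restarts are finite by induction over the strongly connected components, in topological order. Fix a component $S$ and suppose the claim holds upstream. The in-neighbors outside $S$ then eventually run forever and send no alarms. By rule 4, they satisfy $|v_j(t)|\le We^{-\beta't}$ for some $W$ and some $\beta'\in(\beta,\beta_S]$.

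**Step 1: In all late calls, either all agents of $S$ restart or none does.** Let $k$ be large, and in particular $k\ge\max\{N,d\}$. Apart from the alarms of call $k$, all inputs sent before $R_{k+1}$ are bounded by $\Theta_{k-1}$.

Consider slot $l\le k$ of the call. Alarms of later slots do not affect it, and those of earlier slots are bounded by $\Theta_{k-1}E_k^{2l-2}$. By (4), everything other than the alarms of slot $l$ contributes to $|z_i|$ at most

$$
Ke^{(\|A\|+1)R_{k+1}}\,\Theta_{k-1}E_k^{2l-2}\le\Theta_{k-1}E_k^{2l-1}. \tag{17}
$$

So if no agent of $S$ is alerted at the start of the call, none becomes alerted during it.

Let $Z$ be the output response of $(A,B,C)$ to $U_*$ from the zero state. It does not vanish identically on $[0,1]$. Indeed, on the subinterval belonging to the first nonzero column of the transfer matrix, $Z$ is that column's analytic step response.

Suppose that, before slot $l$, agent $i\in S$ is not alerted and a nonempty set $J$ of its in-neighbors is. Their alarms contribute

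$$
-\Theta_{k-1}E_k^{2l}\sum_{j\in J}a_{ij}Z(t-b-k-1-d_{ij})
$$

to $z_i$, where $b$ is the start of the slot. The terms with the smallest $d_{ij}$ become nonzero first, and they are positive multiples of one function. Hence the sum is nonzero at some time in the slot.

There are finitely many pairs $(i,J)$, so the peak of the sum is at least some $\kappa>0$ independent of $k$ and $l$. Once $\kappa E_k>2$, (17) shows that agent $i$ becomes alerted. By strong connectivity, one agent alerted at the start of the call leads to all of $S$ being alerted by the end of slot $k$.

**Step 2: Restarts in $S$ are finite.** Suppose they are not. By Step 1, the counters in $S$ eventually differ by constants. The list has arbitrarily long runs, so for infinitely many $k$ all agents of $S$ start the candidate of Lemma 4 at $T=R_{k+1}$.

Their inputs vanish on $[T-d,T+d]$. This is because the last slot of the call is silent, and the candidate starts from the zero state. The estimate used in (17) then gives $|p_S(T)|\le\Theta_{k-1}E_k^{2k+1}$.

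Consider the trajectory in which these agents never halt again. For large $k$ we have $\beta+1/k\le\beta'$ and $e^{\beta'T}\le E_k$. By (16), this trajectory satisfies

$$
|z_i|+|v_i|+|x_{c,i}|\le K\big(\Theta_{k-1}E_k^{2k+2}+W\big)e^{-\beta't}\le\tfrac12\Theta_ke^{-(\beta+1/k)t}.
$$

It never triggers rule 4. It never triggers rule 2 either, since all later alarm thresholds are at least $\Theta_k$. So it is the actual trajectory, and no further restart occurs. This is a contradiction.

**Step 3: Convergence.** Every agent eventually runs forever. By rule 4, $|z_i|+|v_i|=O(e^{-\beta't})$ for some $\beta'>\beta$. Decreasing $\beta'$ if necessary, choose $Q$ such that $A-QC+\beta'I$ is Hurwitz. Rewrite (4) as

$$
\dot p_i=(A-QC)p_i+Qz_i+\sum_j\bar\ell_{ij}Bv_j(t-d_{ij}).
$$

This gives $p_i=O(e^{-\beta't})$, and (5) completes the proof. ∎

## 4 Implementation and Example

### 4.1 Implementation

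All coefficients of the linear protocol can be computed in advance from $(A,B,C)$ and $\varphi$. The memory of an agent does not depend on the network or on the delays.

The results settle solvability and asymptotic rates, and they do not promise good transients. The coefficients $\Lambda_l(A_0)$ can be very large, which makes the linear protocol sensitive to noise and model error. Our only disturbance guarantee is Corollary 1, which needs bounds on the network and the delays. The switching protocol is an exhaustive search, and its transients can be enormous. It guarantees convergence of the trajectory, not internal stability of the candidates finally selected.

We do not treat time-varying delays, switching graphs, clock drift, or synchronization without an exosystem.

### 4.2 Example

Consider harmonic oscillators with position measurements:

$$
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.
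$$

The design of [4] requires all delays to be below $\pi/2$. In our design $U=\ddot\psi+\psi$ and $X=(\psi,\dot\psi)^{\mathrm T}$. Choosing $\psi\ge0$ makes $\gamma(s)>0$ for all real $s$.

Take two agents with $\tau_1=0$, $\tau_2=\pi$ and no clock offsets. Since $e^{-A\pi}=-I$,

$$
\mathcal M=\big(\bar L\operatorname{diag}\{1,-1\}\big)\otimes I.
$$

The matrix $\bar L\operatorname{diag}\{1,-1\}$ has negative determinant, so it has one eigenvalue of each sign. The same input therefore moves the two agents in opposite directions, and no scalar gain makes the iteration $\bar p\mapsto\bar p-\varepsilon\mathcal M\bar p$ converge.

The probes instead give access to $M(s)=\bar L\operatorname{diag}\{1,e^{-\pi s}\}$. For small $s$ this is close to $\bar L$, and iteration (8) computes the action of

$$
M(s)^{-1}=\operatorname{diag}\{1,e^{\pi s}\}\,\bar L^{-1}.
$$

Extrapolating to the eigenvalues $s=\pm\mathrm j$ of $A$ gives $\operatorname{diag}\{1,-1\}\bar L^{-1}$. This is the required inverse, including the reversed sign for agent 2. By Theorem 1, the same sixth-order protocol works for every other choice of delays, offsets and admissible graph.
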